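# On the Complexity of Learning a Spiking Neuron with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spiking neuron with programmable weights and delays is known to be hard to train on given examples. We ask what changes when the learner may also stimulate the neuron with inputs of its own choice. For the model of Maass and Schmitt, with rectangular pulses and binary coding, we show that a neuron with arbitrary unknown real weights, delays, and threshold can be learned exactly in polynomial time from membership and equivalence queries. The algorithm also works for leaky integrate-and-fire neurons with instantaneous synapses. Its hypotheses are disjunctions of threshold gates. Finding actual weights and delays turns out to be NP-hard, even when the function of the neuron is completely known as a monotone DNF formula. Learnability also depends on the exact form of the model. With triangular pulses, or with two rectangular pulses per input, learning with queries is cryptographically hard for every type of hypothesis.

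## 1 Introduction and Definitions

The response of a spiking neuron depends on which of its input pulses arrive together, and hence on the delays of its connections as well as on their weights. The effect of delays on the complexity of learning was investigated in (Maass and Schmitt, 1999). That article proves that training a single neuron is intractable, and it ends by predicting that positive learning results will be hard to establish. Later work strengthened the intractability (Šíma and Sgall, 2005).

These results concern a learner that receives a fixed list of examples. An experimenter can do more: after a stimulus has made the neuron fire, she can repeat it with one input silenced. We investigate whether such experiments overcome the difficulty caused by unknown delays.

### 1.1 The Neuron Model

We use binary coding throughout. Each of $n$ inputs either fires at time 0 or remains silent, and we identify $x\in\{0,1\}^n$ with the set of inputs that fire. Input $i$ has a weight $w_i\in\mathbb R$ and a real delay $d_i$. For a *pulse shape* $h$ the potential of the neuron is

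$$P_x(t)=\sum_{i\in x}w_i\,h(t-d_i).$$

The neuron has a threshold $\theta>0$. It *fires*, and outputs 1, if $P_x(t)\ge\theta$ for some $t$. Otherwise it outputs 0. Adding a constant to all delays does not affect the output, so we may use negative delays in constructions. We write $w(x)=\sum_{i\in x}w_i$.

Unless another shape is named, a *spiking neuron* has rectangular pulses: $h(t)=1$ for $0\le t<1$, and $h(t)=0$ otherwise. The class of Boolean functions computed by such neurons is denoted by $\mathcal S_n^{\rm bb}$, as in (Maass and Schmitt, 1999).

### 1.2 Queries

We use the query model of (Angluin, 1988). Let $f$ be the target function. A *membership query* asks for the value $f(x)$. An *equivalence query* proposes a hypothesis $H$ and, unless $H=f$, is answered by some $x$ with $H(x)\neq f(x)$. An *exact* learner must find a hypothesis equal to $f$.

Equivalence queries can be simulated by random examples. Hence a polynomial-time exact learner yields a polynomial-time PAC-learner with membership queries. PAC-learning (Valiant, 1984) always refers here to arbitrary distributions and to hypotheses that can be evaluated in polynomial time. A learner is *proper* if its hypotheses are spiking neurons, given by rational parameters. Our negative results hold even if the running time may depend polynomially on the bit length of the target's parameters.

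### 1.3 Complexity of Learning with Queries

Neither kind of query suffices on its own. Without membership queries, learning $\mathcal S_n^{\rm bb}$ is at least as hard as learning DNF (Maass and Schmitt, 1999). Membership queries alone need exponential time even for threshold gates, because a threshold gate can accept all sets of size greater than $n/2$ together with one hidden set of size $n/2$.

In Section 2 we show that the two kinds together suffice. The closest earlier results concern special delays. If all delays are equal, the neuron is a threshold gate and can be learned by the algorithm of (Maass and Turán, 1994). If they are integers, it is a disjunction of threshold gates on disjoint sets of inputs, and is PAC-learnable with membership queries by (Hancock *et al.*, 1994). With real delays the pulses overlap partially. The neuron is then a disjunction of up to $2n-1$ gates, and each input may feed linearly many of them in a pattern unknown to the learner.

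In Section 3 we show that proper learning remains NP-hard. The consistency problem was proved NP-complete for binary delays in (Maass and Schmitt, 1999), and for real delays in (Šíma and Sgall, 2005). An instance of that problem specifies the target only on a sample, so it provides no way of answering membership queries. Šíma and Sgall also proved that it is coNP-hard to decide whether a given DNF formula is computed by a spiking neuron. This does not exclude proper learning, since the same is true for threshold gates. The link between representation problems and query learning in (Aizenstein *et al.*, 1998) requires NP-hardness. We prove NP-hardness, even for monotone formulas. For threshold gates the monotone case is solvable in polynomial time (Peled and Simeone, 1985).

In Section 4 we consider other pulses. Triangular pulses, as in the neurons of type B of (Maass, 1997), make learning with queries cryptographically hard. So does a second synapse for each input. For the alpha pulse $te^{-t}$ we give a reduction from learning an intersection of two halfspaces. These proofs use the digital signature method of (Angluin and Kharitonov, 1995). What we add is that a single neuron can check the signature and evaluate the hidden function at once.

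Section 5 lists some remaining questions.

## 2 A Polynomial-Time Learning Algorithm

**Theorem 2.1** *The class $\mathcal S_n^{\rm bb}$ is exactly learnable by a deterministic algorithm in time polynomial in $n$, with $O(n^6\log n)$ equivalence queries and $O(n^7\log n)$ membership queries. Each hypothesis is an OR of at most $n(n+1)/2$ threshold gates.*

No assumption is made about the signs, sizes, or precision of the target's weights and delays.

We prove the theorem for a larger class. Let $T\le 2n$, let $I_1,\dots,I_n$ be intervals in $\{1,\dots,T\}$, and let $\theta_1,\dots,\theta_T>0$. Define threshold gates $g_t$ by

$$g_t(x)=1\iff\sum_{i\in x:\ t\in I_i}w_i\ \ge\ \theta_t. \tag{1}$$

We call $f=g_1\vee\dots\vee g_T$ an *interval function*. It is *excitatory* if all $w_i\ge0$.

Every spiking neuron computes an interval function. To see this, cut the time axis at the endpoints of the pulses and discard the piece before the first pulse. We allow the threshold to vary with $t$ because this will let us eliminate negative weights.

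We use the following result of (Maass and Turán, 1994). *There is a deterministic polynomial-time algorithm $A$ that exactly learns every threshold function on $\{0,1\}^n$ with $O(n^2\log n)$ equivalence queries, all of which are threshold gates.*

### 2.1 Excitatory Inputs

Let $f$ be an excitatory interval function. Then $f$ is monotone and $f(\emptyset)=0$. A set $y$ is a *minimal positive example* if $f(y)=1$ and $f(y\setminus\{i\})=0$ for all $i\in y$. As in the learning of monotone DNF (Valiant, 1984; Angluin, 1988), any positive example can be reduced to a minimal one by at most $n$ membership queries.

Write $I_y=\bigcap_{i\in y}I_i$. By a *pair* we mean a set of one or two inputs. For each pair $p$ with $I_p\ne\emptyset$, fix a time $t_p\in I_p$ at which $\theta_t$ is smallest.

**Lemma 2.2** *Let $y$ be a minimal positive example. Then $I_y\neq\emptyset$, and there is a pair $p\subseteq y$ with $I_p=I_y$. Every such pair satisfies $g_{t_p}(y)=1$.*

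**Proof.** Choose $t$ with $g_t(y)=1$. If $t\notin I_i$ for some $i\in y$, then $g_t(y\setminus\{i\})=1$, contrary to minimality. Hence $t\in I_y$ and $w(y)\ge\theta_t$.

An input of $y$ whose interval starts last and an input whose interval ends first form a pair $p$ with $I_p=I_y$. For any such pair we have $t_p\in I_y$ and $\theta_{t_p}\le\theta_t\le w(y)$. □

Thus two of the inputs in $y$ determine a gate that accepts $y$. The learner does not know which two. It therefore runs one copy of $A$ for each pair, and lowers the priority of a pair whenever that copy is given contradictory data. Priorities of this kind are familiar from the learning of decision lists and nested differences (Rivest, 1987; Helmbold *et al.*, 1990).

**Lemma 2.3** *Excitatory interval functions are exactly learnable in polynomial time with $O(n^5\log n)$ equivalence queries, each followed by at most $n$ membership queries. The hypotheses are ORs of at most $n(n+1)/2$ threshold gates.*

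**Proof.** For each pair $p$ the learner keeps a copy $A_p$ of $A$ with current gate $G_p$, an initially empty list $X_p$ of labelled examples, and a *level* $\ell(p)$, initially 0. Let $G_p^+$ be obtained from $G_p$ by replacing its negative weights by 0.

In each round the learner proposes $H=\bigvee_pG_p^+$. From a counterexample $x$ it obtains a set $y$ and a pair $p$ as follows.

- If $f(x)=0$, choose $p$ with $G_p^+(x)=1$. Obtain $y$ by removing from $x$ the inputs that have negative weight in $G_p$. Then $G_p(y)=1$, and $f(y)=0$ by monotonicity.
- If $f(x)=1$, find a minimal positive example $y\subseteq x$. Among the pairs contained in $y$, choose a pair $p$ of smallest level. Then $G_p(y)\le G_p^+(x)=0$.

In both cases $G_p(y)\ne f(y)$. The learner appends $(y,f(y))$ to $X_p$ and tests by linear programming whether some threshold gate is consistent with $X_p$. If so, it passes $y$ to $A_p$ as a counterexample. If not, it increases $\ell(p)$ by 1, empties $X_p$, and restarts $A_p$.

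*Claim.* At all times $\ell(p)\le|I_p|$ for every pair $p$.

Suppose that this has held so far, and that an example has just been appended to the list of a pair $p$ with $\ell(p)=|I_p|$. All examples in $X_p$ were appended while $p$ had this level. Let $y$ be a positive example in $X_p$, and let $q\subseteq y$ be a pair with $I_q=I_y$. When $y$ was appended, the choice of $p$ implied

$$|I_p|=\ell(p)\le\ell(q)\le|I_q|=|I_y|.$$

Since $I_y\subseteq I_p$, it follows that $I_y=I_p$. Lemma 2.2 gives $g_{t_p}(y)=1$.

So if $X_p$ contains positive examples, the single gate $g_{t_p}$ accepts all of them. It rejects the negative ones because $g_{t_p}\le f$. If $X_p$ contains no positive example, it is consistent with the constant 0. In either case the level of $p$ is not increased, which proves the claim.

Between two restarts, $A_p$ receives only counterexamples that are consistent with one threshold function. It therefore receives $O(n^2\log n)$ of them and uses polynomial time. There are $O(n^2)$ pairs, and each passes through at most $2n+1$ levels. Hence there are $O(n^5\log n)$ rounds. □

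### 2.2 Inhibitory Inputs and Unknown Signs

**Proof of Theorem 2.1.** Let $f$ be any interval function. The learner keeps a set $R$ of inputs for which it knows the sign of the weight. Initially $R=\emptyset$. Let $f_R(x)=f(x\cap R)$.

For $i\in R$ put $z_i=x_i$ if $w_i>0$, and $z_i=1-x_i$ if $w_i<0$. For $f_R$, condition (1) becomes

$$\sum_{i\in R:\ t\in I_i}|w_i|\,z_i\ \ge\ \theta_t+\sum_{i\in R:\ t\in I_i,\ w_i<0}|w_i|.$$

Thus $f_R$ is an excitatory interval function of $z$. The learner runs the algorithm of Lemma 2.3 for it and rewrites each hypothesis in terms of $x$. (For $R=\emptyset$ the hypothesis is the constant 0.)

On receiving a counterexample $x$, the learner asks for $f(x\cap R)$. If this equals $f(x)$, then $x\cap R$ is a counterexample for $f_R$, and the run continues.

Otherwise the learner adds the elements of $x\setminus R$ to $x\cap R$ one at a time. With at most $n$ membership queries it finds an input $i\notin R$ whose addition changes the value of $f$. A change from 0 to 1 implies $w_i>0$, and a change from 1 to 0 implies $w_i<0$. The learner adds $i$ to $R$ and starts a new run. There are at most $n+1$ runs, and the bounds follow. □

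**Corollary 2.4** *Theorem 2.1 remains true if the pulse of input $i$ equals $w_ie^{-\lambda(t-d_i)}$ on $[d_i,d_i+\delta_i)$ and 0 elsewhere, where the leak rate $\lambda\ge0$ and the durations $\delta_i\in(0,\infty]$ are unknown.*

**Proof.** Multiply the firing condition by $e^{\lambda t}$. The pulses become rectangular with heights $w_ie^{\lambda d_i}$, and the threshold becomes $\theta e^{\lambda t}$. On each piece $[s,s')$ of the time axis the potential is now constant, and the threshold is smallest at $s$. Hence the neuron computes an interval function. □

The case where all $\delta_i=\infty$ is the leaky integrate-and-fire neuron with instantaneous synapses.

## 3 Computational Complexity of Finding the Delays

The learner of Section 2 determines the function of the neuron without determining its delays. The following theorem shows that this last step is intractable.

**Theorem 3.1** *Given a graph and a number $N$, one can compute in polynomial time a monotone DNF formula $f$ and a set $S$ of examples labelled by $f$ with the following properties.*

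a) *If the graph has a vertex cover of size at most $N$, then $f$ is computed by a spiking neuron with positive weights and rational parameters of polynomial length.*

b) *If any spiking neuron is consistent with $S$, then the graph has a vertex cover of size at most $N$.*

**Corollary 3.2** *It is NP-hard to decide whether a monotone DNF formula is computed by a spiking neuron. Unless ${\rm RP}={\rm NP}$, the class $\mathcal S_n^{\rm bb}$ has no polynomial-time proper PAC-learner with membership queries, and hence no polynomial-time proper exact learner.*

**Proof.** VERTEX COVER is NP-complete (Karp, 1972), which gives the first statement. For the second, run the learner for its allotted time on the uniform distribution over $S$, with error parameter below $1/|S|$. Answer its membership queries by evaluating $f$. Accept if it outputs a neuron consistent with $S$. This is an RP algorithm for VERTEX COVER. □

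The construction has to specify $f$ on all inputs without knowing a cover, although the delays of any neuron for $f$ must reveal one.

### 3.1 The Construction

Let the vertices be $1,\dots,k$. We may assume that there is an edge and that $1\le N\le k$. There are four kinds of inputs:

- a set $Z$ of $N$ *tokens*, whose delays will describe the cover;
- two *helpers* $\tau^-$ and $\tau^+$;
- *probes* $c_0,\dots,c_k$;
- for each edge, a $6\times6$ array in which the positions $(i,j)$ with $i=j$ or $\max(i,j)\ge5$ are occupied by inputs, called *cells*.

In the array of the edge $e=\{u,v\}$, the cells $(1,1),(2,2),(3,3),(4,4)$ are named $a_{e,u},b_{e,u},a_{e,v},b_{e,v}$. A *line* is a row or a column of an array. Lines numbered 1 or 3 are *early*, lines numbered 2 or 4 are *late*, and lines numbered 5 or 6 are *central*.

Let $\rho=1/(4k+4)$ and $s_v=-1/2+v\rho$ for $0\le v\le k$. We fix the following delays and base weights.

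| Input | Delay | Base weight |
|---|---|---|
| $a_{e,v}$ | $s_v-1$ | 24 |
| $b_{e,v}$ | $s_v+1$ | 24 |
| cells $(5,5)$ and $(6,6)$ | $-3/4$ | 15 |
| off-diagonal cells in late lines | $0$ | 3 |
| other off-diagonal cells | $-3/4$ | 3 |
| $c_u$ | $s_u+\rho/2$ | 10 |
| $\tau^-$ | $-3/4$ | 0 |
| $\tau^+$ | $0$ | 0 |
| tokens | left open | 0 |

An input with delay $d$ is *active* during $[d,d+1)$. Two inputs *overlap* if they are active at a common time. The table has these consequences.

- The early lines and $\tau^-$ are active at time $-1/2$. The late lines and $\tau^+$ are active at time $3/4$.
- The central lines, the probes, and both helpers are active at time 0.
- No $a$-cell overlaps a $b$-cell or $\tau^+$, and no $b$-cell overlaps $\tau^-$.
- The probe $c_u$ overlaps $a_{e,v}$ exactly when $u<v$, and $b_{e,v}$ exactly when $u\ge v$.

Every line has base weight 30. We perturb the base weights to remove accidental sums of 30. A *rectangle* consists of four cells $(i,j),(i,j'),(i',j),(i',j')$ of one array, where $i<i'$ and $j<j'$, with signs $+,-,-,+$. Number the rectangles of all arrays $1,\dots,m$. Add $\pm10^{-r-1}$ to the cells of rectangle $r$ according to their signs. We call the result the *nominal weight* $\nu$. A *tie* is a set $y$ of cells and probes with $\nu(y)=30$.

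**Lemma 3.3** *The ties are exactly the lines and the sets of three probes.*

**Proof.** The perturbation does not change the weight of a line, so these sets are ties.

Conversely, let $y$ be a tie. Its nominal weight is an integer plus $\sum_r\kappa_r10^{-r-1}$, where $\kappa_r\in\{-2,\dots,2\}$ is its signed count on rectangle $r$. This sum has absolute value below 1, and its first nonzero term would outweigh all later ones. Hence all $\kappa_r$ vanish.

Let $y_{ij}$ be the indicator of $y$ in one array. The rectangles with corner $(6,6)$ give $y_{ij}=\alpha_i+\beta_j$ for all cells, where $\alpha_i=y_{i6}$ and $\beta_j=y_{6j}-y_{66}$. So this array contributes

$$30\Big(\sum_i\alpha_i+\sum_j\beta_j\Big)=30\sum_iy_{ii}$$

to $\nu(y)$. Cells and probes have positive nominal weights. Therefore $y$ either consists of three probes, or lies in a single array and satisfies $\sum_iy_{ii}=1$.

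Consider the second case. If $\alpha$ is constant, then $y$ is a union of columns, and hence a column. If $\beta$ is constant, then $y$ is a row. Suppose that neither is constant. Columns 5 and 6 are fully occupied and $y_{ij}\in\{0,1\}$, so $\beta_5=\beta_6$. Rows 5 and 6 likewise give $\alpha_5=\alpha_6$. Thus $y_{55}=y_{66}$, and both must be 0. Now $\alpha$ and $\beta$ are nonzero vectors of nonnegative integers. Their entries add up to at least 2, a contradiction. □

We define $f(x)=1$ if and only if $x$ contains one of the following sets.

1. A set of cells and probes that are active at a common time and have nominal weight above 30.
2. An early or late row.
3. An early column together with $\tau^-$, or a late column together with $\tau^+$.
4. A central column together with one token or one helper.
5. A central row or three probes, together with either all of $Z$ or one helper.

Every cell and probe has nominal weight above 2.9, so sets of at most 11 inputs suffice for type 1. Hence $f$ is a monotone DNF formula that can be written down in polynomial time.

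The positive examples in $S$ are the sets of types 2–5, the sets $\{c_u,a_{e,v}\}$ with $u<v$, and the sets $\{c_u,b_{e,v}\}$ with $u\ge v$. The negative examples are

- all sets obtained by deleting one input from one of these positive examples,
- each early or late column together with $Z$,
- the set $\{c_0,c_k\}$, and all sets consisting of one $a$-cell and one $b$-cell.

These labels agree with $f$. An $a$-cell and a $b$-cell do not overlap and contain no tie. Each of the other negative examples either has nominal weight below 30, or consists of a tie without the tokens or helper that its type requires.

### 3.2 Proof of Theorem 3.1

a) Assign the tokens to vertices of the cover so that each of these vertices receives at least one. A token assigned to $v$ gets delay $s_v$. Let $n_v$, $n_{<v}$, and $n_{>v}$ count the tokens assigned to $v$, to smaller vertices, and to larger vertices. All tokens are active at time 0. Exactly $n_{<v}$ of them overlap $a_{e,v}$, and exactly $n_{>v}$ overlap $b_{e,v}$.

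We use the weights $M\nu+\delta$ and the threshold $30M$. The correction $\delta$ is 1 for a token, $N+1$ for a helper, and $-N/3$ for a probe. In the array of $\{u,v\}$ we choose $\delta$ with column sums

$$-n_{<u}-\tfrac16,\quad-n_{>u}-\tfrac16,\quad-n_{<v}-\tfrac16,\quad-n_{>v}-\tfrac16,\quad-\tfrac16,\quad-\tfrac16$$

and row sums

$$n_u+n_v-1,\quad0,\quad0,\quad0,\quad-N,\quad-N.$$

Both lists add up to $n_u+n_v-1-2N$. They can therefore be realized by entries in row 6 and column 6 alone. Note that $n_u+n_v-1\ge0$, because the edge is covered.

Choose $M$ so that $M\cdot10^{-m-1}$ exceeds the sum of all $|\delta_i|$. Then all weights are positive. At any time, the potential is above the threshold if the active inputs of $x$ have nominal weight above 30, and below it if they have nominal weight below 30. In the remaining case the active cells and probes form a tie, and Lemma 3.3 leaves four possibilities.

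- An early or late row reaches the threshold by itself.
- The column containing $a_{e,v}$ falls short by $n_{<v}+1/6$. The tokens that overlap $a_{e,v}$ cannot make up this amount, and $\tau^+$ is inactive. So $\tau^-$ is necessary, and it is sufficient at time $-1/2$. The same argument applies to a late column and $\tau^+$, at time $3/4$.
- A central column falls short by $1/6$. It needs a token or helper, and any one suffices at time 0.
- A central row or three probes fall short by $N$. They need all tokens or a helper, and either suffices at time 0.

These are the sets of types 2–5. Hence the neuron computes $f$.

b) Consider any neuron consistent with $S$, with weights $w$ and threshold $\theta$. Overlaps now refer to its own delays.

Let $y$ be a positive example in $S$. At a time when the potential on $y$ reaches $\theta$, every member of $y$ is active and has positive weight. Otherwise that member could be deleted. Every input occurs in some positive example, so all weights are positive. Since pairwise intersecting intervals have a common point, we obtain two rules.

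(i) The members of a positive example $y$ in $S$ overlap pairwise, and $w(y)\ge\theta$.

(ii) If $y$ is contained in a negative example in $S$ and its members overlap pairwise, then $w(y)<\theta$.

First, no $a$-cell overlaps a $b$-cell. The probes $c_0,c_k$ lie in a common set of type 5, so $w(c_0)+w(c_k)<\theta$. For any such cells $a,b$ we also have $w(a)+w(c_0)\ge\theta$ and $w(b)+w(c_k)\ge\theta$. Hence $w(a)+w(b)>\theta$, and (ii) shows that they do not overlap.

Say that a token *selects* $v$ if, for some edge $e$ containing $v$, it overlaps neither $a_{e,v}$ nor $b_{e,v}$. A token selects at most one vertex. Indeed, suppose that it selects $u$ through $e$ and $v$ through $e'$, where $u<v$. Then the token, $b_{e,u}$, and $a_{e',v}$ have pairwise disjoint pulses. By (i), the probe $c_u$ overlaps all three. This is impossible for intervals of equal length.

It remains to show that the selected vertices cover every edge. Suppose that neither end of $e$ is selected. Let $K_1,\dots,K_6$ be the columns of its array, and let $W$ be the total weight of its cells. For $j\le4$ let $Z_j$ be the set of tokens that overlap the cell $(j,j)$. Then

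$$Z_1\cup Z_2=Z_3\cup Z_4=Z.$$

The members of $K_j\cup Z_j$ overlap pairwise. Within $K_j$ this follows from the sets of type 3. The tokens overlap one another and the cells $(5,j),(6,j)$ by the sets of type 5. Thus (ii) gives $w(K_j)+w(Z_j)<\theta$ for $j\le4$. The sets of type 4 and their deletions give $w(K_j)<\theta$ for $j=5,6$. Adding these six inequalities yields

$$W+2w(Z)<6\theta.$$

On the other hand, rows 1–4 are positive examples, and so is each of rows 5 and 6 together with $Z$. Adding their inequalities yields $W+2w(Z)\ge6\theta$, a contradiction. □

The last step is the summability argument of threshold logic (see Muroga, 1971).

## 4 Other Pulse Shapes and Multiple Synapses

We consider three variants of the model. A neuron with *two synapses per input* has rectangular pulses, but each input causes two pulses with separate weights and delays. The other two variants have one synapse per input. They use the *triangular pulse* $h(t)=\max(0,1-|t-1|)$ and the *alpha pulse* $h(t)=t_+e^{-t}$, where $t_+=\max(t,0)$.

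**Theorem 4.1** *Assume that there are one-way functions secure against circuits of polynomial size. Suppose that one of the following classes is PAC-learnable with membership queries in polynomial time:*

a) *neurons with two synapses per input,*

b) *neurons with triangular pulses,*

c) *neurons with alpha pulses.*

*In cases a) and b), ORs of $m$ threshold gates on $\{0,1\}^n$ are then PAC-learnable without membership queries, in time polynomial in $n$ and $m$. In case c) this holds for $m=2$.*

By (Klivans and Sherstov, 2009), a polynomial-time PAC-learner for intersections of $n^\epsilon$ halfspaces, for any fixed $\epsilon>0$, yields a polynomial-time algorithm for the $\tilde O(n^{1.5})$-unique shortest vector problem. Taking complements gives the following consequence.

**Corollary 4.2** *Assume that such one-way functions exist and that this lattice problem has no randomized polynomial-time algorithm. Then neither neurons with two synapses per input nor neurons with triangular pulses are PAC-learnable with membership queries in polynomial time, whatever hypotheses are used.*

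Whether an intersection of two halfspaces is PAC-learnable in polynomial time is a long-standing open problem (see Alman *et al.*, 2026; Diakonikolas *et al.*, 2026). Part c) is therefore weaker evidence of hardness than the other two parts.

### 4.1 Signed Examples

Under the assumption of the theorem there is a signature scheme with deterministic, stateless signing and the following property. A circuit of polynomial size, given the public key and signatures of messages of its choice, produces a signature of a new message only with negligible probability (Rompel, 1990; Goldreich, 2004).

Fix a public key, and write the verification algorithm as a circuit of AND and NOT gates. A *valid encoding* of $z\in\{0,1\}^n$ consists of

- the bits of $z$, and two bits $o=o'=1$;
- a signature of $z$ that the circuit accepts;
- the values of all gates, and for each AND gate the XOR of its two inputs;
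- copies of some of these bits, as specified later.

Given $o=o'=1$, validity is expressed by homogeneous linear equations $E_1(x)=\dots=E_r(x)=0$. An AND gate with inputs $a,b$, output $c$, and XOR bit $s$ gives $x_a+x_b-2x_c-x_s=0$. A NOT gate gives $x_a+x_c-x_o=0$, and acceptance gives $x_{\rm out}-x_o=0$. A copy gives $x_a-x_b=0$, unless stated otherwise. All our equations have integer coefficients of absolute value at most 2, and satisfy $|E_k(x)|\le3$ on Boolean vectors.

As in the usual reduction to SUBSET SUM (Karp, 1972), we combine them into one linear form:

$$\Gamma(x)=\frac{x_o+x_{o'}}2+\sum_{k=1}^r10^{-k-1}E_k(x).$$

The sum has absolute value below $1/20$, and its first nonzero term outweighs all later ones. Hence, with $\gamma=10^{-r-1}$,

$$\Gamma(x)=1\ \text{ if $x$ is valid},\qquad|\Gamma(x)-1|\ge\gamma\ \text{ otherwise}. \tag{2}$$

The next lemma is the argument of (Angluin and Kharitonov, 1995) in the form that we need.

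**Lemma 4.3** *Suppose that for every OR $F$ of $m$ threshold gates, and every public key, a class contains a neuron of polynomial description length such that*

- *on each valid encoding of $z$ it outputs $F(z)$, and*
- *on all other inputs its output can be computed in polynomial time from $n$, $m$, and the public key.*

*Then a polynomial-time PAC-learner with membership queries for this class yields one without membership queries for the functions $F$.*

**Proof.** Let $\epsilon$ be the required error. Generate keys with a security parameter of order $n+m+1/\epsilon$. Draw enough labelled examples of $F$, sign and encode them, and run the given learner with failure probability $1/10$. Answer a query on an invalid input by the second property. Answer a query on a valid encoding of a sample point by its known label. Give up on any other query.

Unless we give up, this is a correct run against the neuron, under the distribution of encoded examples. If we give up, the query contains a signature of a new message. Suppose that this happened with probability above $1/10$ for infinitely many security parameters. Fixing a suitable labelled sample for each of them would give forging circuits of polynomial size, which is impossible.

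For large security parameters we therefore obtain, with probability at least $4/5$, a hypothesis whose composition with the encoding has error at most $\epsilon$. Repetition and testing raise the confidence. □

### 4.2 Proof of Theorem 4.1

We construct the neurons required by Lemma 4.3. Represent the gates of $F$ by linear forms $L_1,\dots,L_m$ in $\bar z=(z,1)$, so that $L_j\ge1$ if gate $j$ accepts and $L_j\le-1$ otherwise. Their coefficients $L_{j,b}$ can be taken to be integers of polynomial length (Muroga, 1971). All small parameters below can be chosen with polynomially many bits.

a) The first synapses have delay 0, and their weights are the coefficients of $\Gamma$. For each $j$ the encoding contains two copies of $\bar z$. The second synapses of one copy have weights $\eta L_{j,b}$ and delay $j/(m+2)$. Those of the other have weights $-\eta L_{j,b}$ and delay $(j+1)/(m+2)$. All remaining second synapses have weight 0.

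The threshold is $1+\eta/2$. Choose $\eta>0$ so small that $\eta/2$ and the absolute weights of all second synapses add up to less than $\gamma$. Then the neuron can fire only during $[0,1)$. By (2), it fires on an invalid $x$ exactly when $\Gamma(x)>1$.

On a valid encoding, the potential equals $1+\eta L_j$ during $[j/(m+2),(j+1)/(m+2))$, and equals 1 during the rest of $[0,1)$. Hence the output is $F(z)$.

b) Shift time so that a pulse with delay $d$ is $\Lambda(t-d)$, where $\Lambda(t)=(1-|t|)_+$. The encoding contains copies $x^{(0)},\dots,x^{(2m+2)}$ of $\bar z$. The copy $x^{(0)}$ is the original $(z,o)$, and $o'$ is the last bit of $x^{(2m+2)}$. The bits of $x^{(p)}$ have delay $p\Delta$, and all other inputs have delay 0. Put

$$D_{p,b}(x)=2x^{(p)}_b-x^{(p-1)}_b-x^{(p+1)}_b.$$

On Boolean vectors this form vanishes exactly when its three bits agree. As the equations for the copies we use $-D_{p,b}=0$ for all odd $p$ and all $b$. They force all the copies to be equal. The weights are the coefficients of

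$$\Gamma+\eta\sum_{j=1}^m\sum_bL_{j,b}D_{2j,b}.$$

The threshold is $\theta=B+\eta\Delta$, where $B=1-(m+1)\Delta$.

The function $\Lambda$ is bounded and Lipschitz. We can therefore choose $\eta,\Delta>0$ so small that $(2m+2)\Delta<1/2$, $|\theta-1|<\gamma/4$, and

$$|P_x(t)-\Gamma(x)\Lambda(t)|<\gamma/4\qquad\text{for all $x$ and $t$}.$$

Then an invalid $x$ makes the neuron fire exactly when $\Gamma(x)>1$. A valid $x$ can make it fire only when $|t|\le1/2$.

Let $x$ be valid and $|t|\le1/2$. We compute the contribution of each linear form to the potential. The equations of the circuit contribute 0, since all their inputs have the same delay. The form $(x_o+x_{o'})/2$ contributes at most $B$, with equality for $0\le t\le(2m+2)\Delta$. The form $D_{p,b}$ contributes

$$2\bar z_b\,(\Delta-|t-p\Delta|)_+.$$

For odd $p$ these terms enter with negative coefficients, and they vanish at even multiples of $\Delta$. Consequently

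$$P_x(t)\le B+2\eta\sum_{j=1}^mL_j\,(\Delta-|t-2j\Delta|)_+,$$

with equality at each time $2j\Delta$. Hence the neuron fires exactly when some $L_j\ge1$.

c) Here $m=2$. Multiply $L_1$ by a large integer so that

$$L_1<0\quad\text{implies}\quad2L_2-L_1\ge1. \tag{3}$$

Add a copy of any bit that occurs in no equation. Then every bit has a nonzero coefficient in $\Gamma$. We take threshold 1 and write $v_i=w_ie^{d_i}$. The neuron fires exactly when

$$Q_x(t):=\sum_{i\in x}v_i(t-d_i)_+\ \ge\ e^t\qquad\text{for some }t.$$

For a small $\Delta>0$ consider

$$\Gamma(x)(1+2t)+10\Delta^2\Big(L_1+\frac t\Delta(L_2-L_1)\Big), \tag{4}$$

where $L_1,L_2$ are evaluated on the bits $(z,o)$ of $x$. The coefficient of $x_i$ in (4) is affine in $t$. We define $v_i,d_i$ by writing it as $v_i(t-d_i)$.

As $\Delta\to0$, all $d_i$ tend to $-1/2$. For small $\Delta$, these inputs therefore contribute exactly (4) to $Q_x(t)$ when $t\ge-1/4$. Moreover, their contribution to $P_x(t)$ is within $\gamma/4$ of $\Gamma(x)(1+2t)_+e^{-t}$ for all $x$ and $t$.

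We add two inhibitory inputs: $u$ with $(v,d)=(-1,0)$, and $u'$ with $(v,d)=(-3,\Delta)$. A valid encoding is now also required to contain both. We use $0\le e^t-1-t\le t^2$ for $0\le t\le1$ and distinguish four cases.

*Case 1: $\Gamma(x)=1$, and both $u$ and $u'$ fire.* This is the valid case. On $[0,\Delta]$, the difference $Q_x(t)-e^t$ equals the second term of (4) minus $(e^t-1-t)$. It is positive at 0 if $L_1\ge1$, and positive at $\Delta$ if $L_2\ge1$.

If both forms are negative, the difference is at most $-10\Delta^2$ throughout $[0,\Delta]$. It is increasing on $[-1/4,0]$, where $Q_x$ has slope close to 2. After $\Delta$, the function $Q_x$ decreases. Before $-1/4$, the potential is below $0.7$. Hence the output is $F(z)$.

*Case 2: $\Gamma(x)=1$, and $u$ or $u'$ is silent.* The neuron always fires. If $u$ is silent, then $Q_x(\Delta)-e^\Delta\ge\Delta+(10L_2-1)\Delta^2>0$ for small $\Delta$. Suppose that only $u'$ is silent. If $L_1\ge1$, the threshold is reached at time 0. Otherwise (3) gives $Q_x(2\Delta)-e^{2\Delta}\ge10\Delta^2-4\Delta^2>0$.

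*Case 3: $\Gamma(x)>1$.* By (2), the threshold is reached at time 0.

*Case 4: $\Gamma(x)<1$.* If $u$ or $u'$ fires, then these inputs contribute at most $\Delta-t$ to $Q_x(t)$ for $t\ge0$, and nothing earlier. We have

$$\Gamma(x)(1+2t)_+-t_+\le(1-\gamma)\big((1+2t)_+-t_+\big)\le(1-\gamma)e^t,$$

so the neuron does not fire when $\Delta<\gamma/4$.

If both are silent, note that the maximum of $(1+2t)_+e^{-t}$ is $2/\sqrt e\approx1.21$. Moreover, $\Gamma(x)$ is either above $0.95$ or below $0.55$. The neuron fires in the first case and not in the second.

In Cases 2–4 the output does not depend on $F$. In all cases the maximum potential differs from the threshold by at least $2^{-q}$, for a polynomially bounded $q$. Hence the weights $w_i=v_ie^{-d_i}$ can be rounded to rationals of polynomial length without changing any output. □

## 5 Conclusions

We have shown that unknown delays do not prevent a learner with queries from identifying the function of a spiking neuron in polynomial time. After all unnecessary inputs have been removed from a stimulus, two of the remaining pulses determine a time at which the threshold is reached. This argument applies to pulses that rise instantaneously and then stay constant or decay at a common exponential rate. Under cryptographic assumptions, no efficient learner exists for triangular pulses or for two synapses per input. Even for rectangular pulses, complete knowledge of the function does not make it feasible to find suitable delays, unless ${\rm RP}={\rm NP}$.

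Several questions remain. We have treated only binary coding, and a learner that controls the firing times of the inputs may be able to measure the delays directly. We have not tried to optimize the exponents in Theorem 2.1. Finally, we do not know whether learning with alpha pulses is hard under a standard cryptographic assumption.

## References

Aizenstein, H., Hegedűs, T., Hellerstein, L., and Pitt, L. (1998), Complexity theoretic hardness results for query learning, *Computational Complexity* **7**, 19–53.

Alman, J., Patel, S., and Servedio, R. A. (2026), Learning functions of halfspaces, arXiv:2603.08700.

Angluin, D. (1988), Queries and concept learning, *Machine Learning* **2**, 319–342.

Angluin, D., Hellerstein, L., and Karpinski, M. (1993), Learning read-once formulas with queries, *J. ACM* **40**, 185–210.

Angluin, D., and Kharitonov, M. (1995), When won't membership queries help?, *J. Comput. System Sci.* **50**, 336–355.

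Diakonikolas, I., Kane, D. M., Ma, M., Ren, L., and Tran, T. (2026), Beyond multi-index models: Learning intersections of degree-2 PTFs, arXiv:2611.05114.

Goldreich, O. (2004), "Foundations of Cryptography, Volume II: Basic Applications," Cambridge Univ. Press, Cambridge.

Hancock, T. R., Golea, M., and Marchand, M. (1994), Learning nonoverlapping perceptron networks from examples and membership queries, *Machine Learning* **16**, 161–183.

Helmbold, D., Sloan, R., and Warmuth, M. K. (1990), Learning nested differences of intersection-closed concept classes, *Machine Learning* **5**, 165–196.

Karp, R. M. (1972), Reducibility among combinatorial problems, *in* "Complexity of Computer Computations," pp. 85–103, Plenum, New York.

Klivans, A. R., and Sherstov, A. A. (2009), Cryptographic hardness for learning intersections of halfspaces, *J. Comput. System Sci.* **75**, 2–12.

Maass, W. (1997), Networks of spiking neurons: The third generation of neural network models, *Neural Networks* **10**, 1659–1671.

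Maass, W., and Schmitt, M. (1999), On the complexity of learning for spiking neurons with temporal coding, *Inform. and Comput.* **153**, 26–46.

Maass, W., and Turán, G. (1994), How fast can a threshold gate learn?, *in* "Computational Learning Theory and Natural Learning Systems," Vol. I, pp. 381–414, MIT Press, Cambridge, MA.

Muroga, S. (1971), "Threshold Logic and Its Applications," Wiley, New York.

Peled, U. N., and Simeone, B. (1985), Polynomial-time algorithms for regular set-covering and threshold synthesis, *Discrete Appl. Math.* **12**, 57–69.

Rivest, R. L. (1987), Learning decision lists, *Machine Learning* **2**, 229–246.

Rompel, J. (1990), One-way functions are necessary and sufficient for secure signatures, *in* "Proceedings of the 22nd Annual ACM Symposium on Theory of Computing," pp. 387–394.

Šíma, J., and Sgall, J. (2005), On the nonlearnability of a single spiking neuron, *Neural Computation* **17**, 2635–2647.

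Valiant, L. G. (1984), A theory of the learnable, *Comm. ACM* **27**, 1134–1142.
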